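# Learning Mixtures of Gaussians: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Statisticians had been fitting mixtures of Gaussians for a century before anyone could show that the task is computationally tractable in high dimension. The first such guarantee is due to Dasgupta (1999a, 1999b), and applies to well-separated Gaussians with a common covariance matrix. His algorithm projects the data to a random subspace of logarithmic dimension, greedily finds dense spots there, and averages the original points lying above each spot. The algorithm takes a few lines to state. Its analysis in the technical report (1999a) takes twenty-two lemmas.

Later work handled smaller separations by changing the algorithm. Dasgupta and Schulman (2000) and Vempala and Wang (2004) treat spherical Gaussians, and Arora and Kannan (2005) treat general ones, using a sample that grows with the dimension. If any algorithm will do, the quickest route is the distance concentration used in the first and last of these papers: two points from one Gaussian are closer together than two points from different Gaussians. But this does not establish Dasgupta's theorem. His algorithm deletes a fixed number of points from clusters of unequal size, and averages a small, deliberately atypical part of each cluster. We know of no earlier proof of the theorem other than his own.

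This paper gives a short proof, for the same algorithm. It treats all covariances, separations and mixing weights at once. It also weakens the hypothesis on the covariance and makes the sample size polynomial in the confidence parameter.

We keep Dasgupta's three phases and shorten each of them. In the first, we ask the projection only for constant-factor accuracy. In the second, we compare values of the density at single points, which removes the need to study how the mass of a ball changes as it moves or grows. In the third, we average so few points that none comes from a wrong Gaussian, which removes the analysis of contamination. The last two phases rest on the same observation: wherever the density is high, one Gaussian supplies nearly all of it.

## 2 Overview

### 2.1 Background

The data are drawn independently from a mixture $\sum_{j=1}^k w_jN(\mu_j,\Sigma)$ in $\mathbb R^n$, with $k\ge2$ and every $w_j\ge w$. The unknown positive definite matrix $\Sigma$ has extreme eigenvalues $\sigma_{max}^2$ and $\sigma_{min}^2$, and *eccentricity* $\mathrm{ecc}(\Sigma)=\sigma_{max}/\sigma_{min}$.

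**Definitions** The mixture is *$c$-separated* if $\|\mu_i-\mu_j\|\ge c\,\sigma_{max}\sqrt n$ for all $i\ne j$. An algorithm *succeeds* if its $k$ estimates can be numbered so that $\|\widehat\mu_i-\mu_i\|\le\epsilon\,\sigma_{max}\sqrt n$ for all $i$.

We want success with probability $>1-\delta$. Decreasing these quantities if necessary, we assume $c\le1$ and $\epsilon,\delta\le1/2$.

### 2.2 The algorithm

Dasgupta's algorithm has integer parameters $M,d,p,q,l$, whose values are left to the analysis.

1. Draw $M$ points and project them orthogonally onto a uniformly random $d$-dimensional subspace.
2. For each projected point $x$, let $r_x$ be the radius of the smallest closed ball around $x$ holding at least $p$ projected points. Initially all points are *available*. In each round $i=1,\dots,k$, take as $\widehat\mu_i^*$ the available point of least $r_x$, and make the $q$ points nearest to it unavailable.
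3. Let $S_i$ consist of the $l$ points, available or not, whose projections are nearest to $\widehat\mu_i^*$. Output their mean $\widehat\mu_i$ in $\mathbb R^n$.

Ties are broken by index. Step 1 makes sense only if $d\le n$, which is therefore a standing assumption, as it is in the original analysis. We write $\mu_j^*$ and $\Sigma^*$ for the projected centers and covariance.

### 2.3 Low-dimensional clustering

In suitable units, a ball of radius $u$ around a center has mass $(\Theta(u))^d$. At this resolution the mixing weights are invisible, since they all exceed $2^{-d}$. So by taking $p/M$ and $q/M$ to be $d$th powers, we prescribe the two radii that matter up to constant factors: a tiny radius for measuring density, and a moderate one for deleting points.

The tiny ball chosen in any round then contains a point of nearly the same density as each center not yet found, or higher. One Gaussian supplies almost all of this density. Comparing the point with the center of that same Gaussian cancels the unknown mixing weight and shows that the two are close.

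### 2.4 Mapping back to the original space

A point of $S_i$ comes from a wrong Gaussian with probability exponentially small in $d$, while $l$ need only be polynomial in $k/\epsilon\delta$. A union bound therefore excludes all such points. The noise in each remaining point splits orthogonally into a part that the projection sees, which is small, and a part that it does not see, which averages out.

### 2.5 The main results

The parameters will depend on a number $\kappa\ge1$, meant as an upper bound on the eccentricity after projection.

**Theorem 1** Run the algorithm on a $c$-separated mixture with the parameters of Section 3.1, for which
$$d=O\!\left(\frac{\kappa^2}{c^2}\log\frac1{w\epsilon\delta}\right),\qquad M\le\left(\frac{\kappa}{c\epsilon}\right)^{O(d)}.$$
The probability that $\mathrm{ecc}(\Sigma^*)\le\kappa$ and yet the algorithm fails is less than $3\delta/4$.

**Theorem 2** Suppose $c\ge1/2$ and $w=\Omega(1/k)$, and put $L=\ln(k/\epsilon\delta)$. There is a constant $C$ such that the algorithm succeeds with probability $>1-\delta$ in each of the following cases:

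(a) $\Sigma$ is arbitrary, and $\kappa\ge\mathrm{ecc}(\Sigma)$;

(b) $\mathrm{ecc}(\Sigma)\le\sqrt{n/(CL)}$, or more generally $\operatorname{tr}\Sigma\ge CL\,\sigma_{max}^2$, and $\kappa=3$.

In case (b), and in case (a) with $\kappa=O(1)$,
$$d=O\!\left(\log\frac k{\epsilon\delta}\right),\qquad M\le\left(\frac k{\epsilon\delta}\right)^{O(\log 1/\epsilon)}\le k^{O(\log^2 1/(\epsilon\delta))}.$$
If moreover $n\ge L/\epsilon^2$, then $M\le(k/\epsilon\delta)^{O(1)}$.

This contains both theorems of Dasgupta (1999a). His Theorem 1, on spherical Gaussians, is case (a) with $\kappa=1$. The accuracy claim of his Theorem 2 is case (a). Its complexity claim assumes $\mathrm{ecc}(\Sigma)\le O(\sqrt n/L)$, and case (b) allows eccentricity larger by a factor of order $\sqrt L$. Since $M$ is bounded independently of $n$, the running time is linear in $n$ and polynomial in $k$.

## 3 General Gaussians

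### 3.1 Notation

| Symbol | Value | Role |
|---|---|---|
| $\theta$ | $(w\epsilon\delta/10)^2$ | A negligible quantity |
| $a$ | $c/(100\kappa)$ | Radius cleared around a center once it is found |
| $d$ | $\lceil16a^{-2}\ln(1/\theta)\rceil$ | Reduced dimension |
| $\rho$ | $\frac a{32}\min\{1,\epsilon\sqrt{n/d}\}$ | Accuracy in the projected space |
| $r$ | $\rho/\kappa$ | Radius at which density is measured |
| $\eta$ | $(r/5)^d$ | Fraction of the data used to measure it |

The remaining parameters are
$$M=\lceil\eta^{-5}\rceil,\qquad p=\lceil\eta M\rceil,\qquad q=\lceil(c/25)^dM\rceil,\qquad l=\lceil16k/(\epsilon^2\delta)\rceil .$$
Clearly $d>10^5$ and $2\eta\le2^{-d}\le e^{-d/4}\le\theta\le w/100$. We need three more inequalities:
$$e^{-da^2/8}\le\theta\, w\,e^{-32d\rho^2},\qquad 1-\theta\ge e^{-d\rho^2},\qquad kl\theta\le\delta/4. \tag{1}$$
The first holds because $32\rho^2\le a^2/32$ and $e^{-3da^2/32}\le\theta^{3/2}\le\theta w$. The second holds because $\rho\ge a\epsilon/32$, so that $d\rho^2\ge\epsilon^2/64\ge2\theta$. The third follows from $kw\le1$, and implies $l\le1/\theta\le p$.

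### 3.2 Reducing dimension

**Lemma 1** The eigenvalues of $\Sigma^*$ lie in $[\sigma_{min}^2,\sigma_{max}^2]$. With probability $\ge1-k^2\theta$, all pairs $i\ne j$ satisfy $\|\mu_i^*-\mu_j^*\|\ge\frac c2\sigma_{max}\sqrt d$.

*Proof.* Write the projection as a $d\times n$ matrix $P$ with orthonormal rows. Then $\Sigma^*=P\Sigma P^T$ is the quadratic form $\Sigma$ restricted to a subspace, which gives the first claim. The Johnson–Lindenstrauss tail bound (Dasgupta & Gupta, 2003) says that for a fixed unit vector $v$ and $0<\beta<1$,
$$\mathbf P\big(\|Pv\|^2\le\beta d/n\big)\le e^{(1-\beta+\ln\beta)d/2}.$$
At $\beta=1/4$ this is at most $e^{-d/4}\le\theta$. Apply it to the direction of each $\mu_i-\mu_j$. ∎

Until Section 3.6, fix a projection which satisfies this conclusion and has $\mathrm{ecc}(\Sigma^*)\le\kappa$. Neither the algorithm nor the definition of success depends on the unit of length, so we may assume that the largest eigenvalue of $\Sigma^*$ is $1/d$. Define a norm on $\mathbb R^d$ by $|y|^2=y^T(\Sigma^*)^{-1}y/d$. Then
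$$\|y\|\le|y|\le\kappa\|y\|,\qquad\qquad\|\mu_i^*-\mu_j^*\|\ge c/2\quad(i\ne j).$$
Normalize volume so that $\nu=N(0,\Sigma^*)$ has density $e^{-d|y|^2/2}$. The projected mixture $\pi$ then has density
$$f=\sum_jf_j\le1,\qquad f_j(y)=w_j\,e^{-d|y-\mu_j^*|^2/2}.$$
Let $B(x;u)$ denote the closed Euclidean ball of radius $u$ around $x$. A *data point* will mean a projected one, and for such a point we put $B_x=B(x;r_x)$.

### 3.3 Crude density bounds

**Lemma 2 (Mass of a ball)** For all $x\in\mathbb R^d$, all $j$, and $0<u\le1$,
$$\pi(B(x;u))\le(\sqrt e\,\kappa u)^d\qquad\text{and}\qquad\pi(B(\mu_j^*;u))\ge(u/4)^d.$$

*Proof.* Let $E_u=\{y:|y|\le u\}$, so that $E_u\subseteq B(0;u)\subseteq E_{\kappa u}$. Since $1\ge\nu(E_1)\ge e^{-d/2}\mathrm{vol}(E_1)$, the volume of $E_{\kappa u}$ is at most $(\sqrt e\,\kappa u)^d$. As $f\le1$, the first bound follows.

The mean of $|y|^2$ under $\nu$ is one, so $\nu(E_2)\ge3/4$ by Markov's inequality. Shrinking $E_2$ onto $E_u$ multiplies volumes by $(u/2)^d$ and does not lower the density. Hence $\pi(B(\mu_j^*;u))\ge\frac34w(u/2)^d\ge(u/4)^d$. ∎

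The next lemma is all that we need to know about the projected sample. Part (c) is the usual link between nearest-neighbor radii and density values, familiar from mode estimation (Sager, 1978; Dasgupta & Kpotufe, 2014).

**Lemma 3 (Counting)** With probability $\ge1-\theta$:

(a) each $B(\mu_j^*;r)$ holds at least $p$ data points, and each $B(\mu_j^*;c/5)$ holds at least $q$;

(b) for each data point $x$, the ball $B(x;2a)$ holds fewer than $q$ data points;

(c) if data points $x,z$ have $r_x\le r_z$, then $\max_{B_x}f\ge(1-\theta)\min_{B_z}f$.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the empirical distribution function of $m$ i.i.d. real variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$. Apply it with $t=\eta^2/2$ to the distances from each $\mu_j^*$ to the data. Apply it also, conditionally on each data point, to the distances from that point to the other $M-1$. Counting the point itself changes any fraction by at most $1/M\le\eta^2/2$. So, except with probability at most
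$$2(M+k)e^{-(M-1)\eta^4/2}\le8\eta^{-5}e^{-1/(4\eta)}\le\eta\le\theta,$$
every ball around a center or a data point holds a fraction of the data within $\eta^2$ of its mass.

Parts (a) and (b) now follow from Lemma 2, since $2\sqrt e\,\kappa a\le c/30$ and
$$(r/4)^d-\eta^2\ge\eta,\qquad (c/20)^d-\eta^2\ge(c/25)^d>(c/30)^d+\eta^2 .$$
For (c), the ball $B_x$ holds at least an $\eta$ fraction of the data, so $\pi(B_x)\ge\eta-\eta^2$. Every ball $B(z;u)$ with $u<r_z$ holds less than an $\eta$ fraction, so $\pi(B_z)\le\eta+\eta^2$ by continuity. Since $\mathrm{vol}(B_x)\le\mathrm{vol}(B_z)$,
$$\max_{B_x}f\ \ge\ \frac{\pi(B_x)}{\mathrm{vol}(B_x)}\ \ge\ (1-2\eta)\frac{\pi(B_z)}{\mathrm{vol}(B_z)}\ \ge\ (1-\theta)\min_{B_z}f.\qquad∎$$

### 3.4 Estimating the projected centers

**Definition** A point $y\in\mathbb R^d$ is *dense* if $f(y)\ge w\,e^{-32d\rho^2}$.

**Lemma 4 (Dense points have owners)** If $y$ is dense, then exactly one center $\mu_j^*$, called its *owner*, satisfies $\|y-\mu_j^*\|\le a/2$. For this center, $f_j(y)\ge(1-\theta)f(y)$.

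*Proof.* The Gaussians centered farther than $a/2$ from $y$ together contribute at most $e^{-da^2/8}$ to $f(y)$. By (1), this is at most $\theta f(y)$. So some center is within $a/2$ of $y$, and by separation only one is. ∎

As in Dasgupta's proof, we now argue round by round, comparing the chosen point with a data point near a center that has not yet been found.

**Lemma 5** If the conclusions of Lemma 3 hold, then the centers can be numbered so that, for each $i$, every $y\in B_{\widehat\mu_i^*}$ satisfies $|y-\mu_i^*|\le8\rho$.

*Proof.* Suppose that each round so far has *found* a different center, in the sense of the lemma, and that some center remains.

Consider what an earlier round made unavailable. If it chose $x'$ and found $\mu^*$, then $\|x'-\mu^*\|\le8\rho\le a$. By Lemma 3(b), the $q$ points nearest to $x'$ include all the data in $B(x';2a)\supseteq B(\mu^*;a)$. By Lemma 3(a), they lie within $c/5+a$ of $x'$, hence within $c/4$ of $\mu^*$. Thus no data point within $a$ of a found center is available, and every data point within $r$ of an unfound center is available.

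Let $x$ be the next point chosen, and let $y$ maximize $f$ on $B_x$. Take any unfound center $\mu_j^*$ and any data point $z\in B(\mu_j^*;r)$. This ball holds at least $p$ points and $z$ is available, so $r_x\le r_z\le2r$. Therefore $B_z\subseteq B(\mu_j^*;3r)$, where $f\ge w_je^{-9d\rho^2/2}$. By Lemma 3(c) and (1),
$$f(y)\ge w_j\,e^{-11d\rho^2/2}\qquad\text{for every unfound }\mu_j^*. \tag{2}$$

In particular $y$ is dense. Its owner $\mu_i^*$ is within $a/2+2r\le a$ of the available point $x$, and so is unfound. We may thus use (2) with $j=i$. Together with Lemma 4 and (1), this gives
$$w_i\,e^{-d|y-\mu_i^*|^2/2}=f_i(y)\ge(1-\theta)f(y)\ge w_i\,e^{-13d\rho^2/2}.$$
The weight cancels, leaving $|y-\mu_i^*|\le4\rho$. The diameter of $B_x$ in the norm $|\cdot|$ is at most $4\kappa r=4\rho$, so this round finds $\mu_i^*$. ∎

### 3.5 Mapping back into high dimension

Dasgupta (1999a) and Dasgupta and Schulman (2000) both use the fact that noise unseen by a selection rule is independent of it. We split the noise before multiplying by $\Sigma^{1/2}$, which makes a general covariance no harder than a spherical one.

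**Lemma 6** Conditionally on any projected sample satisfying the conclusions of Lemma 3, the algorithm fails with probability at most $\delta/2$.

*Proof.* Write the $t$th sample as $X_t=\mu_{J_t}+\Sigma^{1/2}g_t$, with label $J_t$ independent of $g_t\sim N(0,I_n)$. Put $A=P\Sigma^{1/2}$, so that $AA^T=\Sigma^*$, and let $\Pi=A^T(\Sigma^*)^{-1}A$ be the orthogonal projector onto the row space of $A$. The data point $x_t=PX_t$ satisfies
$$x_t=\mu_{J_t}^*+A\,\Pi g_t,\qquad\|\Pi g_t\|=\sqrt d\;|x_t-\mu_{J_t}^*|. \tag{3}$$
Regard each $S_i$ as a set of indices; it is determined by the projected sample. Since $l\le p$, Lemma 5 gives $|x_t-\mu_i^*|\le8\rho$ for all $t\in S_i$.

Each such $x_t$ is therefore dense, with owner $\mu_i^*$. By Bayes' rule and Lemma 4, the conditional probability that $J_t\ne i$ is $1-f_i(x_t)/f(x_t)\le\theta$. So, except with probability $kl\theta\le\delta/4$, every $S_i$ comes entirely from the $i$th Gaussian. In that case
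$$\widehat\mu_i-\mu_i=\Sigma^{1/2}(U_i+V_i),\qquad U_i=\frac1l\sum_{t\in S_i}\Pi g_t,\qquad V_i=\frac1l\sum_{t\in S_i}(I-\Pi)g_t,$$
and (3) gives $\|U_i\|\le8\rho\sqrt d\le\epsilon\sqrt n/2$.

The vectors $(I-\Pi)g_t$ are independent of all the pairs $(J_s,\Pi g_s)$, and hence, by (3), of the projected sample. So $\|V_i\|^2$ has conditional mean $(n-d)/l$. By Markov's inequality, some $\|V_i\|$ exceeds $\epsilon\sqrt n/2$ with probability at most $4k/(l\epsilon^2)\le\delta/4$. Outside the two exceptional events, $\|\widehat\mu_i-\mu_i\|\le\epsilon\,\sigma_{max}\sqrt n$ for all $i$. ∎

*Proof of Theorem 1.* The failure probabilities in Lemmas 1, 3 and 6 add up to $k^2\theta+\theta+\delta/2<3\delta/4$. The bounds on $d$ and $M$ are read off from Section 3.1. ∎

### 3.6 Bounding the projected eccentricity

It remains to show that a random projection makes the Gaussians nearly round. This is the ellipsoidal case of Dvoretzky's theorem, and we give the standard proof by nets.

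**Lemma 7** If $\operatorname{tr}\Sigma\ge500\,d\,\sigma_{max}^2$, then $\mathrm{ecc}(\Sigma^*)\le3$ with probability $\ge1-\theta$.

*Proof.* Scale $\Sigma$ so that $\sigma_{max}=1$. Its eigenvalues $\lambda_i\le1$ then have sum $\tau$, where $n\ge\tau\ge500d$. Realize the random subspace as the row space of a $d\times n$ matrix $G$ of independent $N(0,1)$ entries, and put $H=G\Sigma G^T-\tau I_d$.

For a fixed unit vector $u$, the quantity $u^THu$ is distributed as $\sum_i\lambda_i(\xi_i^2-1)$, with independent standard normals $\xi_i$. For $|s|\le1/4$ we have $\mathbf E\,e^{s(\xi_i^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Hence $\mathbf E\,e^{\pm u^THu/16}\le e^{\tau/128}$, and by Markov's inequality
$$\mathbf P\big(|u^THu|\ge\tau/4\big)\le2e^{-\tau/128}.$$
The unit sphere of $\mathbb R^d$ has a $\frac14$-net of at most $9^d$ points, and the operator norm of a symmetric matrix $H$ is at most twice the maximum of $|u^THu|$ on such a net (Vershynin, 2012, Lemmas 5.2 and 5.4). So $\|H\|\le\tau/2$, except with probability at most $2\cdot9^de^{-500d/128}\le\theta/2$.

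The same argument with $I_n$ in place of $\Sigma$ gives $\|GG^T-nI_d\|\le n/2$, again except with probability at most $\theta/2$. When both bounds hold, every nonzero $v=G^Tu$ in the subspace satisfies
$$\frac{v^T\Sigma v}{v^Tv}=\frac{u^TG\Sigma G^Tu}{u^TGG^Tu}\in\left[\frac\tau{3n},\frac{3\tau}n\right].$$
The eigenvalues of $\Sigma^*$ are therefore within a factor of $9$ of one another. ∎

*Proof of Theorem 2.* In case (a), Lemma 1 shows that $\mathrm{ecc}(\Sigma^*)\le\kappa$ always, and Theorem 1 applies.

For $\kappa=3$ we have $d=O(L)$; choose $C$ so that $CL\ge500d$. Since $\operatorname{tr}\Sigma\ge n\sigma_{max}^2/\mathrm{ecc}(\Sigma)^2$, either hypothesis of case (b) gives $\operatorname{tr}\Sigma\ge500\,d\,\sigma_{max}^2$, and in particular $d\le n$. By Lemma 7 and Theorem 1, the algorithm fails with probability less than $\theta+3\delta/4<\delta$.

Finally, for bounded $\kappa$,
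$$\ln M=O\big(d\ln(1/\rho)\big)=O\big(L\ln(1/\epsilon)\big),\qquad L=O\big(\ln k\cdot\ln(1/\epsilon\delta)\big).$$
If $n\ge L/\epsilon^2$, then $\rho$ is bounded below by a constant, and $\ln M=O(L)$. ∎

## 4 In future

Two questions are left open.

1. Dasgupta asked whether the sample size can be made polynomial in $k/\epsilon$, perhaps by a different clustering method. By Theorem 2, his own algorithm achieves this once $n\ge L/\epsilon^2$. Can any choice of its parameters do so when $n$ is of order $L$?

2. Our constants were chosen to be easy to check, and they are much larger than the explicit constants in the original analysis. How small can $d/\log k$ be before the algorithm stops working?

## Literature cited

Arora, S. & Kannan, R. (2005) Learning mixtures of separated nonspherical Gaussians. *Annals of Applied Probability*, **15**(1A):69–92.

Dasgupta, S. (1999a) Learning mixtures of Gaussians. Part I: Theory. Report UCB/CSD-99-1047, University of California, Berkeley.

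Dasgupta, S. (1999b) Learning mixtures of Gaussians. *IEEE Symposium on Foundations of Computer Science*, 634–644.

Dasgupta, S. & Gupta, A. (2003) An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms*, **22**:60–65.

Dasgupta, S. & Kpotufe, S. (2014) Optimal rates for $k$-NN density and mode estimation. *Advances in Neural Information Processing Systems*, **27**:2555–2563.

Dasgupta, S. & Schulman, L.J. (2000) A two-round variant of EM for Gaussian mixtures. *Uncertainty in Artificial Intelligence*, 152–159.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, **18**:1269–1283.

Sager, T.W. (1978) Estimation of a multivariate mode. *Annals of Statistics*, **6**:802–812.

Vempala, S. & Wang, G. (2004) A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, **68**:841–860.

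Vershynin, R. (2012) Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* (Y. Eldar & G. Kutyniok, eds.), 210–268. Cambridge University Press.
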